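# Beyond Monotonicity: The Possible Shapes of the Sum of Squares Error and Normalized Cut Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum Sum of Squares Error decreases with the number of clusters, and that number is often chosen where the decrease levels off. We ask which curves can actually occur. In dimension $d$ we prove that the curve is convex up to a polynomial factor: no drop exceeds $O(d^2\log 2d)$ times any earlier drop, whatever the numbers of points and clusters. A factor of order $d$ is necessary. In unrestricted dimension we show that a single linear inequality, weaker than convexity, describes the curves completely as the number of clusters grows. Finally, we determine exactly which sequences of second differences occur for the Sum of Squares Error, for the Ratio Cut and, up to scale, for the Normalized Cut.

## 1. Introduction

Let $V_K$ be the minimum Sum of Squares Error of a dataset over clusterings with $K$ clusters. Rebagliati (2013) showed that this functional decreases along proper refinements in the lattice of clusterings, and that the Normalized Cut increases. Their values alone therefore cannot select $K$. In practice one looks at the *drops* $\Delta_K=V_K-V_{K+1}$ and stops at an elbow, where they become small.

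This practice assumes more than monotonicity. It assumes that a curve which has levelled off will not fall steeply again. For points on a line this is true, since the curve is convex. Our purpose is to find what replaces convexity in general. We obtain three results.

First, the curve of every $d$-dimensional dataset is approximately convex (theorem 11):

$$\Delta_L\le C\,d^2\log(2d)\,\Delta_K\qquad\text{for all }L>K,$$

where $C$ is an absolute constant. No separation, balance or regularity is assumed, and the factor must grow at least linearly in $d$. In each fixed dimension it follows that the sequences of drops are, up to constant factors, precisely the nonincreasing sequences.

Second, in any dimension the curve satisfies

$$V_K-V_L\ \ge\ \frac{L-K}{m}\,(V_K-V_m),\qquad K\le L\le m. \tag{1}$$

The case $L=m$ is monotonicity, and convexity would have $m-K$ in the denominator. Inequality (1) is easy. We prove that asymptotically *nothing else is true* (theorem 6). For instance, the drops of any sequence satisfying (1) on $[N,10N]$ are reproduced by a dataset, with an error of $O(1/N)$ times the largest drop. This order of error is optimal.

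Third, we characterize the second differences of the curve exactly, starting from $K=2$, and we do the same for the graph functionals (theorems 5 and 15). For the Normalized Cut, convexity can fail by a factor of order $K$ even on trees, and by no more on any graph (theorem 16).

### 1.1. Related Literature

Monotonicity of the minimum Normalized Cut is due to Nagai (2007). The interlacing bounds of Rebagliati (2013) place each drop between the extreme eigenvalues of the Gram matrix. They give no comparison between drops when there are more points than dimensions. Convexity on the line follows from the Monge property (Aggarwal et al., 1994; Grønlund et al., 2017). Graf et al. (2012) find the asymptotic order of the drops for a fixed, sufficiently regular density. Ostrovsky et al. (2012) derive cluster structure from a small ratio $V_K/V_{K-1}$. Failures of elbow rules are discussed by Bhattacharyya et al. (2020) and Schubert (2022). We know of no earlier uniform convexity bound for $d\ge2$ that is independent of the numbers of points and clusters, and of no characterization of the curves.

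The necessary conditions in lemma 3 use known arguments. Inequality (1) is the averaging step in the analysis of greedy facility location (Cornuéjols et al., 1977). The Normalized Cut version of lemma 3 ii) appears in Daneshgar et al. (2010), and lemma 3 iii) uses nesting as in Lin et al. (2010). Our random merge is a step of the additive coalescent (Pitman, 1999).

Product spaces are used for lower bounds on hierarchies by Arutyunova & Röglin (2022). Our analysis of them is in the spirit of Friedgut et al. (2002) and uses the stopping argument of Hoffmann-Jørgensen (1974). Exchanging centers between two solutions is standard in local search (Kanungo et al., 2004).

Section 2 gives two lemmas on the lattice. Section 3 treats the Sum of Squares Error, first in unrestricted and then in bounded dimension. Section 4 treats the graph functionals.

## 2. Definitions and Preliminaries of Linear Algebra

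A clustering $\mathcal C$ is a partition of $n$ objects into $|\mathcal C|$ nonempty clusters. The clustering with one cluster is $\top$. The meet $\mathcal C\wedge\mathcal D$ consists of the nonempty intersections of clusters of $\mathcal C$ with clusters of $\mathcal D$. We write $a_+=\max(a,0)$.

Give the objects positive weights $w_i$. These are the degrees for the Normalized Cut and are equal to one otherwise. For a cluster $B$, let $q_B$ be the unit vector with entries $\sqrt{w_i/w(B)}$ on $B$ and zero elsewhere. Then $\mathbf H_{\mathcal C}=\sum_{B\in\mathcal C}q_Bq_B^t$ is an orthogonal projection of rank $|\mathcal C|$.

**Lemma 1.** *Let $|\mathcal C|=K\ge2$. There is a random clustering $\mathcal C'$, obtained by merging two clusters of $\mathcal C$, such that*

$$\mathbb E[\mathbf H_{\mathcal C}-\mathbf H_{\mathcal C'}]=\frac{\mathbf H_{\mathcal C}-\mathbf H_\top}{K-1}.$$

*Proof of Lemma 1.* Let $w$ be the total weight. Merge $A$ and $B$ with probability $(w(A)+w(B))/((K-1)w)$. These probabilities sum to one. With $u_{AB}=\sqrt{w(B)}\,q_A-\sqrt{w(A)}\,q_B$, the merge subtracts $u_{AB}u_{AB}^t/(w(A)+w(B))$ from $\mathbf H_{\mathcal C}$. Expanding gives $\sum_{\{A,B\}}u_{AB}u_{AB}^t=w(\mathbf H_{\mathcal C}-\mathbf H_\top)$. □

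Our constructions take as objects the $n$ elements of

$$\Omega=\prod_{m=N}^{M}\{1,\dots,m\},\qquad 2\le N<M,$$

with unit weights. Let $\pi$ be the uniform probability on $\Omega$. A *slab of order $m$* is a set $\{\omega:\omega_m=c\}$. The slabs of order $m$ form a clustering $\mathcal S_m$. Since the coordinates are independent, the matrices $\mathbf P_m=\mathbf H_{\mathcal S_m}-\mathbf H_\top$ are mutually orthogonal projections.

**Lemma 2.** *Let $N=2$, let $\lambda_2\ge\dots\ge\lambda_M$ be real, and put $\mathbf G=\sum_m(\lambda_m+\sigma)\mathbf P_m$. For all sufficiently large $\sigma$,*

$$\max_{|\mathcal C|=K}\operatorname{Tr}(\mathbf H_{\mathcal C}\mathbf G)=(K-1)(\lambda_K+\sigma),\qquad 2\le K\le M.$$

*Proof of Lemma 2.* With the projection $\mathbf R=\mathbf I-\mathbf H_\top-\sum_m\mathbf P_m$ we have

$$\operatorname{Tr}(\mathbf H_{\mathcal C}\mathbf G)=\sigma(K-1)-\sigma\operatorname{Tr}(\mathbf H_{\mathcal C}\mathbf R)+\sum_m\lambda_m\operatorname{Tr}(\mathbf H_{\mathcal C}\mathbf P_m).$$

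The lattice is finite and $\operatorname{Tr}(\mathbf H_{\mathcal S_K}\mathbf R)=0$. So for large $\sigma$ every maximizer has $\operatorname{Tr}(\mathbf H_{\mathcal C}\mathbf R)=0$. The indicator of each of its clusters is then a sum of functions of single coordinates.

A sum with two nonconstant terms takes at least three values, so each cluster depends on one coordinate. Nonempty sets depending on different coordinates intersect. Hence $\mathcal C$ is a coarsening of some $\mathcal S_m$ with $m\ge K$. Its value is $(K-1)(\lambda_m+\sigma)$, which is largest for $m=K$. □

## 3. Sum of Squares Error

A dataset is a list of $n$ points of $\mathbb R^d$, stacked as the rows of $\mathbf X$. Repetitions are allowed and are counted in all sums. Writing $\mu_B$ for the centroid of $B$,

$$\mathrm{SSE}(\mathcal C)=\sum_{B\in\mathcal C}\sum_{x\in B}\|x-\mu_B\|^2=\operatorname{Tr}\big((\mathbf I-\mathbf H_{\mathcal C})\mathbf X\mathbf X^t\big).$$

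The minimum $V_K$ over clusterings with $K$ clusters also equals the minimum of $\sum_x\operatorname{dist}(x,Z)^2$ over sets $Z$ of at most $K$ centers. We put $V_K=0$ for $K>n$, and $\Delta_K=V_K-V_{K+1}$.

**Lemma 3.** *Every dataset has the following properties.*

i) *Inequality (1) holds.*

ii) *The sequence $(V_1-V_K)/(K-1)$, $K\ge2$, is nonincreasing.*

iii) *$(L-K)\Delta_{L-1}\le4(V_K-V_{KL})$ for $K<L$.*

*Proof of Lemma 3.* **i)** To an optimal set of $K$ centers add $L-K$ centers drawn uniformly, without replacement, from an optimal list of $m$. Each point receives its nearest center in that list with probability $\theta=(L-K)/m$. Hence $V_L\le(1-\theta)V_K+\theta V_m$.

**ii)** Let $3\le K\le n$. By lemma 1, some merge in an optimal clustering with $K$ clusters costs at most $(V_1-V_K)/(K-1)$. Thus $V_1-V_{K-1}\ge\frac{K-2}{K-1}(V_1-V_K)$. For $K>n$ the claim is immediate.

**iii)** We may assume $L\le n$. Let $\mathcal C$ and $\mathcal D$ be optimal with $L$ and $K$ clusters. Their meet has at most $KL$ clusters. By Pythagoras, both $\mathbf H_{\mathcal C}\mathbf X$ and $\mathbf H_{\mathcal D}\mathbf X$ are within squared Frobenius distance $V_K-V_{KL}$ of $\mathbf H_{\mathcal C\wedge\mathcal D}\mathbf X$.

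Group the clusters of $\mathcal C$ according to the centroid of $\mathcal D$ nearest to their own. Merging every group costs at most

$$\|\mathbf H_{\mathcal C}\mathbf X-\mathbf H_{\mathcal D}\mathbf X\|_F^2\le4(V_K-V_{KL}).$$

Merging any two clusters of $\mathcal C$ costs at least $\Delta_{L-1}$. By lemma 1, applied inside a group of $k$ clusters, merging that group costs at least $(k-1)\Delta_{L-1}$. Sum over the at most $K$ groups. □

**Corollary 4.** *If $L>K$ then $\Delta_L\le8K\Delta_K$.*

*Proof of Corollary 4.* By (1), $V_K-V_m\le m\Delta_K$ for $m>K$. For $L<2K$ take $m=L+1$. For $L\ge2K$, part iii) gives $(L+1-K)\Delta_L\le4K(L+1)\Delta_K$, and $L+1-K\ge(L+1)/2$. □

### 3.1. Datasets of unrestricted dimension

Given positive numbers $a_N,\dots,a_M$, put $b_m=a_m\,m/(m-1)$. For a slab $F$ of order $m$ write $a_F=a_m$ and $b_F=b_m$. The *product dataset* has one point for each $\omega\in\Omega$ and one coordinate for each slab $F$, equal to $\sqrt{b_F/n}\,1_F(\omega)$. Its points are distinct, and $\mathbf X\mathbf X^t=\sum_m(b_m/m)\mathbf H_{\mathcal S_m}$. Therefore

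$$V_1-\mathrm{SSE}(\mathcal C)=\sum_m\frac{a_m}{m-1}\operatorname{Tr}(\mathbf H_{\mathcal C}\mathbf P_m),\qquad V_1-\mathrm{SSE}(\mathcal S_K)=a_K. \tag{2}$$

**Theorem 5** (Second Differences of Sum of Squares Error). *Let $\kappa_2,\dots,\kappa_{M-1}$ be real. There is a dataset with $V_{K-1}-2V_K+V_{K+1}=\kappa_K$ for $2\le K<M$ if and only if*

$$\sum_{j=2}^K(j-1)\kappa_j\ge0\qquad\text{for }2\le K<M. \tag{3}$$

*Proof of Theorem 5.* Let $(E_K)$ be any sequence with $E_1=0$ and second differences $-\kappa_K$. The sum in (3) telescopes to $KE_K-(K-1)E_{K+1}$. So (3) says that $\lambda_K=E_K/(K-1)$ is nonincreasing, and necessity is lemma 3 ii).

Conversely, take the product dataset with $N=2$ and $a_m=(m-1)(\lambda_m+\sigma)$, for large $\sigma$. By (2) and lemma 2, $V_1-V_K=E_K+\sigma(K-1)$. □

The slope $\sigma$ in this proof may be so large that the curve looks like a straight line. To prescribe the drops themselves we must make it negligible. The next theorem shows that (1) is the only obstruction.

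**Theorem 6** (Completeness of Inequality (1)). *There is an absolute constant $C$ with the following property. Let $N<M\le N^2/(5C)$, and let $v_N,\dots,v_M$ satisfy (1) for all $N\le K\le L\le m\le M$. Let $s>0$ be an upper bound on the drops $v_K-v_{K+1}$. Then there is a dataset of distinct points, in dimension $N+\dots+M$, such that*

$$\Delta_K=v_K-v_{K+1}+\frac{CMs}{N^2}\qquad\text{for all }N\le K<M.$$

We need two lemmas. For $S\subseteq\Omega$ and a slab $F$ put

$$h_F(S)=\pi(S\cap F)-\pi(S)\pi(F).$$

Computing centroids in the product dataset gives

$$V_1-\mathrm{SSE}(\mathcal C)=\sum_{S\in\mathcal C}g(S),\qquad g(S)=\frac1{\pi(S)}\sum_Fb_Fh_F(S)^2. \tag{4}$$

**Lemma 7.** *In any product whose factors have size at least $N$, let $p=\pi(S)>0$, $Q=\sum_Fh_F(S)^2$ and $H=\max_F\pi(S\cap F)$. With $c_0=110\cdot22^3$,*

i) *$Q\le p(1-p)/N$;*

ii) *$Q/p\le\max\{p/100,\ 1.1H+c_0/N^2\}$. In particular $Q/p\le1.1p+c_0/N^2$.*

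*Proof of Lemma 7.* Let $\varphi=\sum_Fh_F(S)1_F$. Grouping slabs by coordinate writes $\varphi$ as a sum of independent variables of mean zero, each at most $H$. We have $\mathbb E\varphi^2\le Q/N$ and

$$Q=\mathbb E[1_S\varphi]=\mathbb E[(1_S-p)\varphi].$$

The Cauchy–Schwarz inequality gives i).

Suppose $\varphi>H+2u$, with $u>0$. The first partial sum to exceed $u$ is at most $u+H$, so the remaining terms sum to more than $u$. By Kolmogorov's maximal inequality, some partial sum exceeds $u$ with probability at most $Q/(Nu^2)$. Given the first such index, Chebyshev's inequality gives the same bound for the remaining terms. Thus

$$\pi(\varphi>H+2u)\le\frac{Q^2}{N^2u^4}.$$

Integrating this tail,

$$Q\le p(H+2u)+\mathbb E(\varphi-H-2u)_+\le p(H+2u)+\frac{Q^2}{N^2u^3}.$$

Let $q=Q/p$, assume $q>p/100$, and take $u=q/22$. Then $q\le H+q/11+100\cdot22^3/N^2$, which is ii). □

The next lemma compares an arbitrary cluster with a single slab. Its error term vanishes when the cluster is that slab, which is what allows an exact formula in theorem 6.

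**Lemma 8.** *Suppose $1\le a_m\le b_m\le1.1$ for all $m$, and put $c_1=28c_0$. For every nonempty $S$ there is a slab $F$ such that*

$$g(S)\le0.9\,\pi(S)+(a_F-0.9)\,\pi(S\cap F)+\frac{c_1}{N}\,\pi(F\setminus S).$$

*Proof of Lemma 8.* Use the notation of lemma 7, so that $g(S)\le1.1Q/p$. If $p>1/2$, part i) gives $g(S)\le0.9p$ and any slab will do.

Next let $p\le1/2$, and suppose that $H\le0.7p$ or $p\le10c_0/N^2$. Part ii) gives $g(S)\le0.9p+14c_0/N^2$. Some slab of order $N$ has $\pi(F\setminus S)\ge1/(2N)$, and this slab will do.

It remains to treat $H>0.7p$ and $p>10c_0/N^2$. Let $F$, of order $m$, attain $H$. Put $S_1=S\cap F$ and $S_2=S\setminus F$, with measures $p_1=H$ and $p_2<0.3p$. The slabs $F'$ of order $m$ contribute to $g(S)$

$$\frac{b_m}{p}\Big(\sum_{F'}\pi(S\cap F')^2-\frac{p^2}m\Big)\le b_m\Big(p_1-\frac pm\Big)\le a_mp_1.$$

For the other slabs use $h_{F'}(S)^2\le3h_{F'}(S_1)^2+\frac32h_{F'}(S_2)^2$. The set $F$ is a copy of the product of the other factors, and $S_1$ has relative measure $mp_1$ in it. Summing over these slabs, lemma 7 gives

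$$\sum h_{F'}(S_1)^2\le\frac{mp_1(1-mp_1)}{m^2N}=\frac{p_1\,\pi(F\setminus S)}N,$$

$$\sum h_{F'}(S_2)^2\le p_2\Big(1.1p_2+\frac{c_0}{N^2}\Big)\le0.43\,p\,p_2.$$

Altogether $g(S)\le a_mp_1+0.71p_2+3.3\,\pi(F\setminus S)/N$, which implies the claim. □

*Proof of Theorem 6.* Take $C=20c_1$. By scaling we may assume that $A:=2Ms$ equals $0.1$. Put $e_K=v_N-v_K$. This sequence is nondecreasing and lies in $[0,A/2]$. Define

$$\Psi(k)=\begin{cases}Ak/N,&0\le k\le N,\\ A+e_k,&N\le k\le M.\end{cases}$$

*Step 1: extending (1).* We claim that, for $N\le m\le M$, $0\le j\le m$, $k\ge0$ and $L=k+j\le M$,

$$\Psi(L)\ge(1-j/m)\Psi(k)+(j/m)\Psi(m). \tag{5}$$

If $L\ge m$ this follows from monotonicity, so let $L<m$. If $k\ge N$ it is the hypothesis. If $L\le N$ it follows from $\Psi(m)\le A+(m-N)s\le Am/N$.

In the remaining case $k<N<L$, put $\gamma=A(N-k)/N$. Then (5) reads

$$\frac{m-L+k}{m}\,\gamma+e_L\ge\frac{L-k}m\,e_m.$$

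If $k\le N/2$, then $\gamma\ge Ms$, and the first term is at least $(m-L)s\ge e_m-e_L$. If $k>N/2$, the first term is at least $\frac{N-k}{m}\cdot\frac A2\ge\frac{N-k}me_m$, while $e_L\ge\frac{L-N}me_m$ by hypothesis. This proves (5).

*Step 2: the dataset.* Put

$$\sigma=\frac{c_1}{N^2}=\frac{CMs}{N^2},\qquad\tau=N\sigma,\qquad\Phi(k)=\Psi(k)+\sigma k,\qquad a_m=0.9+\tau+\Phi(m).$$

The bound on $M$ gives $\tau\le\sigma M\le0.01$ and $N\ge100c_1$. So $1\le a_m\le1.07$ and $b_m\le1.1$. By (2) it suffices to prove that, for this product dataset, every $\mathcal C$ with $K\in[N,M]$ clusters has $V_1-\mathrm{SSE}(\mathcal C)\le a_K$.

For each $S\in\mathcal C$ choose a slab $F_S$, of order $m_S$, by lemma 8. Let

$$\Theta=\sum_S\frac1{m_S},\qquad U=\mathbb E_\omega\max\{\Phi(m_S):\omega\in F_S\},$$

where an empty maximum is zero. Sum lemma 8 over the clusters, and use (4) and the fact that clusters are disjoint. This gives

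$$V_1-\mathrm{SSE}(\mathcal C)\le0.9+\sum_S\Phi(m_S)\,\pi(S\cap F_S)+\tau\Theta\le0.9+U+\tau\Theta.$$

So it remains to show

$$U+\tau(\Theta-1)\le\Phi(K). \tag{6}$$

*Step 3: proof of (6).* Insert the chosen slabs one order at a time, in increasing order, counting repetitions. We show that (6) holds after each stage, with $K$ replaced by the number $k$ of slabs inserted. It holds for $k=0$. At every stage $\Theta\le k/N$, so $\tau\Theta\le\sigma k$.

Suppose the next stage inserts $j$ slabs of order $m$, and let $\theta=j/m$. Their union has measure at most $\theta$ and is independent of the earlier slabs. Also $\Phi(m)$ is at least every earlier value. If $j\le m$, the new quantities $U',\Theta'$ therefore satisfy $U'\le(1-\theta)U+\theta\Phi(m)$ and $\Theta'=\Theta+\theta$. Hence

$$\begin{aligned}U'+\tau(\Theta'-1)&\le(1-\theta)\,[U+\tau(\Theta-1)]+\theta\,[\Phi(m)+\tau\Theta]\\&\le(1-\theta)\Phi(k)+\theta\Phi(m)+\theta\sigma k\\&=(1-\theta)\Psi(k)+\theta\Psi(m)+\sigma(k+j)\\&\le\Phi(k+j),\end{aligned}$$

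by (5). If $j>m$, then $U'\le\Phi(m)$ and $\tau(\Theta'-1)\le\sigma(k+j-m)$. The sum of these bounds is again at most $\Phi(k+j)$. □

**Corollary 9.**

i) *Let $f:(0,\infty)\to\mathbb R$ be continuous. There are datasets $\mathbf X_k$ with $V_{\lceil tk\rceil}(\mathbf X_k)-V_k(\mathbf X_k)\to f(t)-f(1)$ for all $t>0$ if and only if*

$$f(a)-f(b)\ge\frac{b-a}{c}\,(f(a)-f(c))\qquad\text{for all }0<a\le b\le c.$$

ii) *Every finite sequence of positive numbers is exactly a block of consecutive drops of some dataset.*

iii) *There is an absolute $c>0$ such that, for all large $N$, some dataset in dimension $3N+3$ has $\Delta_{N+1}\ge cN\Delta_N>0$.*

*Proof of Corollary 9.* **i)** Necessity is the limit of (1). For sufficiency fix an integer $w\ge2$, and apply theorem 6 to $v_K=f(K/k)$ with $N=\lfloor k/w\rfloor$ and $M=wk$. By uniform continuity we can take $s\to0$ as $k\to\infty$. The accumulated error is at most $C(M/N)^2s\to0$. Now let $w$ grow slowly with $k$.

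**ii)** Let the sequence have length $\ell$ and maximum $s$. Put $M=N+\ell$ and subtract $CMs/N^2$ from each term. For large $N$ all terms are still at least $\ell s/N$, so a sequence with these drops satisfies (1). Apply theorem 6.

**iii)** Apply theorem 6 with $M=N+2$ and the drops $1/(N+1)$ and $1$. □

By part iii), corollary 4 is sharp up to a constant. The error in theorem 6 is also of the right order on windows such as $[N,10N]$, as the following example shows. It can be continued with zero drops.

**Observation 10.** *Let $N>48$. A sequence on $[N,2N+1]$ with drops $\frac1N,\dots,\frac1N,1,0$ satisfies (1), but no dataset reproduces all these drops within $1/(32N)$.*

*Proof of Observation 10.* Inequality (1) holds for $L\ge2N$ because then $v_L=v_m$. It holds for $L<2N$ because $v_K-v_m\le m/N$. For a dataset as in the statement, parts iii) and i) of lemma 3 would give

$$N/2\le N\Delta_{2N-1}\le4(V_N-V_{2N})+8N^2\Delta_{2N}\le12+N/4,$$

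which is false. □

### 3.2. Datasets of bounded dimension

The examples above use more dimensions than clusters. We now show that large violations of convexity require large dimension.

**Theorem 11** (Approximate Convexity of Sum of Squares Error). *There is an absolute constant $C$ such that, for every dataset in $\mathbb R^d$ and all $L>K\ge1$,*

$$\Delta_L\le C\,d^2\log(2d)\,\Delta_K.$$

By corollary 9 iii), the factor cannot be replaced by $o(d)$.

Fix an optimal set $Z$ of at most $K$ centers. Put $D(x)=\operatorname{dist}(x,Z)$ and $\delta=\Delta_K$. Adding one center gains at most $\delta$, so

$$\sum_x\big(D(x)^2-\|x-c\|^2\big)_+\le\delta\qquad\text{for every }c\in\mathbb R^d. \tag{7}$$

**Definition 1** (Stiff point). *Let $\eta=1/(64d)$ and $y\in\mathbb R^d$, and write $t=t(x)=\|x-y\|$. A data point $x$ is* stiff *for $y$ if $D(x)^2\ge(1-\eta)t^2$.*

Thus $y$ serves its stiff points almost as well as $Z$ does, or better. There cannot be many of them far from $y$, since a small random shift of $y$ would then contradict (7).

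**Lemma 12.** *For every $y$ and $r>0$, the following bounds hold, with all sums taken over the points stiff for $y$:*

$$\sum_{r\le t\le2r}t^2\le32d\delta,\qquad\sum_{t\ge r}t\le\frac{64d\delta}r,\qquad\sum_{t\ge r}1\le\frac{43d\delta}{r^2}.$$

*Proof of Lemma 12.* Let $\xi$ be uniform in $\{-1,1\}^d$ and put $c=y+\frac r{4d}\xi$. The variable $Y=\langle x-y,\xi\rangle$ is symmetric, with $\mathbb EY^2=t^2$ and $\mathbb EY^4\le3t^4$. Hölder's inequality gives $\mathbb E|Y|\ge t/\sqrt3$, so $\mathbb EY_+\ge t/4$. For a stiff point,

$$D(x)^2-\|x-c\|^2\ge\frac r{2d}Y-\frac{r^2}{16d}-\eta t^2.$$

If $r\le t\le2r$, then $2rt-r^2\ge3t^2/4$, and so

$$\mathbb E\big(D(x)^2-\|x-c\|^2\big)_+\ge\frac{2rt-r^2}{16d}-\eta t^2\ge\frac{t^2}{32d}.$$

Averaging (7) over $\xi$ gives the first bound. The others follow by summing over the ranges $[2^ir,2^{i+1}r]$. □

*Proof of Theorem 11.* By corollary 4 we may assume $\delta>0$. Put $\Lambda=1030+\lceil\log_23d\rceil$ and $\Delta=\Delta_L$. Suppose, by contradiction, that

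$$\Delta>10^8d^2\Lambda\delta. \tag{8}$$

We will construct a random set $Z'$ of at most $K$ centers whose expected cost is at most $V_{L+1}$. Then $V_L\le V_K\le V_{L+1}$, which contradicts $\Delta>0$.

Take an optimal clustering with $L+1$ clusters. For a cluster $B$, let $y$ be its centroid and $\rho$ the distance from $y$ to the nearest other centroid. Serving $B$ from that centroid increases the cost by $|B|\rho^2$, so

$$|B|\rho^2\ge\Delta. \tag{9}$$

By optimality each point is at least as close to its own centroid as to any other. Hence every point of another cluster is at distance at least $\rho/2$ from $y$.

Inside $B$, stiffness and $t$ refer to $y$. Define

$$\Gamma_B=\sum_{x\in B\text{ not stiff}}\big(t^2-D(x)^2\big).$$

Each term exceeds $\eta t^2$. Call $B$ *tight* if $\Gamma_B\le\Lambda\delta$, and *loose* otherwise. We will move one center of $Z$ to each tight centroid, and show that the loose clusters then do not need their centroids.

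*Step 1: tight clusters.* Let $B$ be tight and put $r^2=256d\Lambda\delta/|B|$. Its *core* consists of its points with $t\le r$ and $D\le2r$. A point outside the core is of one of three kinds:

- stiff with $t>r$, of which there are at most $43d\delta/r^2$ by lemma 12;
- not stiff with $t>r$, of which there are at most $\Gamma_B/(\eta r^2)\le64d\Lambda\delta/r^2$;
- with $t\le r$ and $D>2r$, of which there are at most $\delta/(3r^2)$ by (7) with $c=y$.

So the core has at least $|B|/2$ points.

Assign each core point to a nearest center of $Z$. Let $S_z$ be the set assigned to $z$, and let $p_z$ be its fraction of the core. If $p_z>0$, then (8) and (9) give

$$\|z-y\|\le3r\le48\rho\sqrt{d\Lambda\delta/\Delta}\le\rho/4. \tag{10}$$

For $x\in S_z$ and $c=(y+z)/2$ we have $\|x-c\|^2=(t^2+D^2)/2-\|z-y\|^2/4$. Hence (7) gives

$$\tfrac14|S_z|\,\|z-y\|^2\le\delta+\tfrac12\sum_{S_z}(t^2-D^2)\le\delta+\tfrac12\big(\Gamma_B+\eta|B|r^2\big)\le\tfrac72\Lambda\delta.$$

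Since $p_z^2\le p_z\le2|S_z|/|B|$, it follows from (8) and (9) that

$$p_z\|z-y\|\le\sqrt{28\Lambda\delta/|B|}\le\rho\sqrt{28\Lambda\delta/\Delta}\le\eta\rho/24. \tag{11}$$

*Step 2: the new centers.* For each tight cluster choose a center $z$ with probability $p_z$ and replace it by the centroid $y$. The balls of radius $\rho/4$ around the different centroids are disjoint, so by (10) the choices do not conflict. Let $Z'$ be the resulting set and let $D'=\operatorname{dist}(\cdot,Z')$. Points of tight clusters have $D'\le t$.

Let $x$ be a point or the centroid of a loose cluster. We claim that

$$D'(x)\le2D(x)\quad\text{always},\qquad\mathbb E\,D'(x)^2\le(1+\eta/2)D(x)^2. \tag{12}$$

Let $z\in Z$ be nearest to $x$. If $z$ cannot be replaced, the claim is clear. Otherwise $z$ satisfies (10) for one tight cluster, with centroid $y$ and parameter $\rho$. As $\|x-y\|\ge\rho/2$, we get $D(x)\ge\rho/4\ge\|z-y\|$. When $z$ is replaced, $D'(x)\le D(x)+\|z-y\|\le2D(x)$. By (11),

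$$\mathbb E\,D'(x)^2\le D(x)^2+3D(x)\,p_z\|z-y\|\le(1+\eta/2)D(x)^2.$$

*Step 3: loose clusters.* Let $B$ be loose, with centroid $y$, and put $h=D(y)$. By (12), every $x\in B$ has $D'(x)\le t+2h$. We show that $\sum_B(\mathbb ED'^2-t^2)\le0$. This is clear if $h=0$. Otherwise we divide $B$ into three parts.

For points that are not stiff, $\eta D^2\le\eta t^2\le t^2-D^2$. So (12) gives $\mathbb ED'^2-t^2\le-(t^2-D^2)/2$. These points contribute at most $-\Gamma_B/2<-\Lambda\delta/2$.

For stiff points with $t>dh$, we have $D'^2-t^2\le4th+4h^2\le8th$. By lemma 12 they contribute at most $512\delta$.

For stiff points with $t\le dh$, (12) gives

$$\mathbb ED'^2-t^2\le2(D^2-t^2)_++\eta t^2/2.$$

The first terms sum to at most $2\delta$ by (7). Points with $t<h/3$ have $D\ge h-t\ge2t$, so by (7) their values $t^2$ sum to at most $\delta/3$. The interval $[h/3,dh]$ is covered by $\lceil\log_23d\rceil$ ranges $[r,2r]$. By lemma 12, the terms $\eta t^2/2$ sum to at most $\delta/4$ in each range. So this part contributes at most $3\delta+\lceil\log_23d\rceil\delta/4$.

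By the choice of $\Lambda$, the three contributions have a negative sum. Adding over all clusters, the expected cost of $Z'$ is at most $V_{L+1}$. □

Theorem 11 says that $\Delta_K$ is within a factor $Cd^2\log(2d)$ of the nonincreasing sequence $\max_{L\ge K}\Delta_L$. The converse holds already on the line, and completes the description in fixed dimension.

**Observation 13.** *Every sequence $\delta_1\ge\dots\ge\delta_M>0$ is a limit of sequences $\Delta_1,\dots,\Delta_M$ of one-dimensional datasets.*

*Proof of Observation 13.* For a large integer $R$ put $x_0=0$ and $x_j=R^{j-M}\sqrt{\delta_j}$ for $1\le j\le M$. Give $x_j$ multiplicity $w_j=R^{2(M-j)}$, for $0\le j\le M$. Equal points may be kept together in an optimal solution. As $R\to\infty$, a cluster with index set $S$ has cost

$$\frac1{w(S)}\sum_{i<j\text{ in }S}w_iw_j(x_j-x_i)^2\ \longrightarrow\sum_{j\in S,\ j\ne\min S}\delta_j.$$

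Therefore $V_K\to\sum_{j\ge K}\delta_j$. □

Lemma 12 also shows that an elbow much sharper than the dimension certifies separated clusters.

**Corollary 14.** *Let $K\ge2$, $\Delta_{K-1}>0$ and $\theta>0$. Let $B$ be a cluster of an optimal clustering with $K$ clusters, and let $\rho$ be the distance from $\mu_B$ to the nearest other centroid. The fraction of $B$ at distance at least $\theta\rho$ from $\mu_B$ is at most $43d\,\Delta_K/(\theta^2\Delta_{K-1})$.*

*Proof of Corollary 14.* Take the centroids as $Z$, so that every point of $B$ is stiff for $\mu_B$. Apply lemma 12 with $r=\theta\rho$, and use $|B|\rho^2\ge\Delta_{K-1}$, as in (9). □

## 4. Normalized Cut and Ratio Cut

Consider an undirected, weighted and connected graph, with normalized laplacian $\mathbf L$ and unnormalized laplacian $\mathbf L_u$. Let $\operatorname{cut}(B)$ be the weight of the edges leaving $B$, and $\operatorname{vol}(B)$ the sum of the degrees in $B$. Then

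$$\mathrm{NCUT}(\mathcal C)=\sum_{B\in\mathcal C}\frac{\operatorname{cut}(B)}{\operatorname{vol}(B)}=\operatorname{Tr}(\mathbf H_{\mathcal C}\mathbf L).$$

The Ratio Cut has $|B|$ in place of $\operatorname{vol}(B)$, and equals $\operatorname{Tr}(\mathbf H_{\mathcal C}\mathbf L_u)$ with unit vertex weights. For either functional, let $W_K$ be the minimum over clusterings with $K$ clusters. We have $W_1=0$. Lemma 1, applied to a minimizer, gives

$$\frac{W_K}{K-1}\le\frac{W_{K+1}}K,\qquad2\le K<n. \tag{13}$$

For the Normalized Cut this is the inequality of Daneshgar et al. (2010). It turns out to be the only constraint on second differences, up to scale.

**Theorem 15** (Second Differences of Normalized Cut and Ratio Cut). *Let $\kappa_2,\dots,\kappa_{M-1}$ be real. For either functional, there are a connected graph with at least $M$ vertices and a number $\beta>0$ such that*

$$W_{K-1}-2W_K+W_{K+1}=\beta\kappa_K\qquad\text{for }2\le K<M$$

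*if and only if (3) holds. For the Ratio Cut one can take $\beta=1$.*

*Proof of Theorem 15.* For such a graph, $\beta$ times the sum in (3) equals $(K-1)W_{K+1}-KW_K$. This is nonnegative by (13).

Conversely, take $E_K$ and $\lambda_K$ as in the proof of theorem 5, and $\mathbf G$ as in lemma 2. This matrix has zero row sums and a constant diagonal. Join distinct $\omega,\omega'\in\Omega$ with weight $1/n+\varepsilon\mathbf G(\omega,\omega')$, which is positive for small $\varepsilon>0$. Then $\mathbf L_u=\mathbf I-\mathbf H_\top-\varepsilon\mathbf G$. By lemma 2 the minimum Ratio Cut is

$$W_K=(1-\varepsilon\sigma)(K-1)-\varepsilon E_K.$$

Its second differences are $\varepsilon\kappa_K$, and dividing the edge weights by $\varepsilon$ gives $\beta=1$. The graph is regular, so its Normalized Cut is a fixed positive multiple of its Ratio Cut. □

Convexity of $W_K$ would mean that its increments are nondecreasing. In contrast with theorem 11, this fails by an unbounded factor even on very simple graphs.

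**Theorem 16** (Failure of Convexity of Normalized Cut). *For every graph and $K<L<n$,*

$$W_{K+1}-W_K\le K\,(W_{L+1}-W_L).$$

*For every $K=4r-2$ with $r\ge2$, there is a weighted tree of maximum degree at most six whose Normalized Cut satisfies*

$$W_{K+1}-W_K\ge(K/72-1)\,(W_{K+2}-W_{K+1}).$$

*Proof of Theorem 16.* By (13), $W_{K+1}\le KW_L/(L-1)\le K(W_{L+1}-W_L)$. This gives the first claim.

For the second, take $4r$ disjoint edges of weight $1/2$, called *blocks*, and $r$ further vertices, called *hubs*. Join each hub to four blocks of its own, by one edge of weight $\varepsilon$ each. Join the hubs in a path with edges of weight $\varepsilon^2$, and let $\varepsilon\to0$.

A clustering has value tending to zero exactly when it splits no block and each of its clusters contains a block. In that case $\mathrm{NCUT}/\varepsilon$ tends to the sum, over the cut edges of weight $\varepsilon$, of $1/u+1/u'$. Here $u$ and $u'$ are the numbers of blocks in the clusters at the two ends. Charge each such edge to its hub, and let $\overline W_k=\lim W_k/\varepsilon$.

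With $4r$ clusters, each cluster has one block. Every hub cuts at least three edges, at cost $2$ each, and three can be achieved. So $\overline W_{4r}=6r$.

With $4r-1$ clusters, one cluster has two blocks, and at least $r-2$ hubs are adjacent to neither of them. Such a hub cuts three edges at cost $2$ each, or four edges at cost at least $3/2$ each. So $\overline W_{4r-1}\ge6r-12$.

With $4r-2$ clusters, put three blocks and all the hubs in one cluster. Every cut edge then costs $4/3$, so $\overline W_{4r-2}\le16r/3$.

Thus $\overline W_{K+1}-\overline W_K\ge2r/3-12$ and $\overline W_{K+2}-\overline W_{K+1}\le12$. Both increments are positive by (13). Since $r/18>K/72$, the claim holds for small $\varepsilon$. □

## 5. Discussion

We described what the minimum Sum of Squares Error satisfies besides monotonicity. In fixed dimension its drops are, up to constant factors, the nonincreasing sequences. In unrestricted dimension its continuous limit shapes are exactly the solutions of (1). For all three functionals, condition (3) characterizes the second differences, up to scale in the case of the Normalized Cut.

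For model validation this means that an elbow should be judged against the dimension. Once a drop is small, theorem 11 bounds all later drops, including those that were never computed. An elbow with $\Delta_{K-1}\gg d\,\Delta_K$ certifies that each cluster is concentrated around its centroid. Without a bound on the dimension, any finite pattern of positive drops can appear. In our examples it is produced by optimal clusterings that are statistically independent of each other.

Some questions remain open. The best exponent of $d$ in theorem 11 lies between one and two, and our constants are far too large for numerical use. Theorem 6 prescribes the drops on a window but not the height of the curve, and we have no exact description of the drops for small $K$. For the Normalized Cut we characterized the curves only up to scale and a linear term.
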